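\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\XC}{\mathcal{X}}
\newcommand{\YC}{\mathcal{Y}}
\newcommand{\FC}{\mathcal{F}_c}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\Tn}{\hat T_{c,n}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\numberwithin{equation}{section}

\title{A Coupling Proof that Empirical Optimal Transport\\
Adapts to Lower Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hundrieser, Staudt, and Munk showed that the empirical optimal
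transport (OT) cost converges at a rate set by the simpler of the two measures,
a principle they named \emph{lower complexity adaptation} (LCA). We give a short
proof of their general theorem with the same assumptions and rates, for one and
two samples, and under arbitrary dependence between the samples. The key
observation is that this dependence may be \emph{chosen}, at a price that
involves only the simpler measure. If the samples are drawn jointly from an
optimal plan, the empirical OT cost is a plain sample mean. This turns LCA into
an inequality that holds before any covering number is introduced, and the rates
then follow from one recursion over nets. The proof quotes only Kantorovich's
theorem and Hoeffding's lemma. The semi-discrete and Lipschitz cases require no
entropy bound for dual potentials at all, and the latter extends to the
Wasserstein dimension.
\end{abstract}

\section{Introduction}

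Optimal transport (OT) compares two probability measures through the least
effort needed to rearrange one into the other (see \citealt{villani} for a
detailed account). For Polish spaces $\XC$ and $\YC$ and a continuous cost
function $c\colon\XC\times\YC\to[0,1]$, the \emph{OT cost} between
$\mu\in\PC(\XC)$ and $\nu\in\PC(\YC)$ is
\begin{equation}\label{eq:primal}
  T_c(\mu,\nu) := \inf_{\pi\in\Pi(\mu,\nu)} \int c \dif\pi,
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings, or plans, with marginals $\mu$ and
$\nu$. Suppose that $X_1,\dots,X_n$ are i.i.d.\ with law $\mu$ and that
$Y_1,\dots,Y_n$ are i.i.d.\ with law $\nu$. Nothing is assumed about the joint
law of the two samples. Their empirical measures $\hat\mu_n$ and $\hat\nu_n$
give rise to the estimators
\begin{equation}\label{eq:estimators}
  \Tn \in \big\{T_c(\hat\mu_n,\nu),\; T_c(\mu,\hat\nu_n),\;
  T_c(\hat\mu_n,\hat\nu_n)\big\}.
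\end{equation}

For equal measures and metric costs, the study of these estimators goes back to
\citet{dudley69}, with later refinements by \citet{boissardlegouic} and
\citet{weedbach}. For different measures, \citet{sriperumbudur},
\citet{chizat}, and \citet{manole} bounded the error by suprema of empirical
processes over dual potentials. Building on this approach, \citet{hsm} found
that the rate is governed by the simpler of the two measures, which they called
\emph{lower complexity adaptation} (LCA). Their main result, Theorem~2.2,
concerns a class $\FC$ of dual potentials on $\XC$. If its uniform metric
entropy at scale $\varepsilon$ is at most of order $\varepsilon^{-k}$, then the
mean error of $\Tn$ is at most of order $n^{-1/\max(k,2)}$, with an extra
logarithm for $k=2$, regardless of $\YC$.

Their proof bounds the error by two empirical processes, one on $\XC$ and one on
$\YC$. A lemma on covering numbers under the $c$-transform carries the entropy
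bound from $\XC$ over to $\YC$. Both processes are then symmetrized, and the
Rademacher complexities are estimated by a truncated form of Dudley's entropy
integral, with a different truncation in each regime of $k$. To our knowledge,
this is still the simplest available proof of the general theorem.
\citet{groppe} follow the same scheme for entropic OT, and \citet{staudt} use
the theorem as an input in unbounded settings. For regularized OT,
\citet{stromme} and \citet{gonzalez} obtain adaptation by convexity arguments,
but outside the semi-discrete case their bounds deteriorate as the
regularization vanishes.

In this note, we show that the process on $\YC$ need not be considered at all.
The reason is already visible in the smallest case.

\begin{example*}
Let $\XC$ consist of $I$ points, and suppose that $\hat\nu_n$ is to be
transported to $\mu$. Send each $Y_i$ to a point of $\XC$ drawn according to an
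optimal plan for $(\mu,\nu)$. The cost of this assignment is a sample mean with
expectation $T_c(\mu,\nu)$. The destinations form an i.i.d.\ sample from $\mu$,
so on average a mass of at most $\sqrt{I/n}$ has to be rerouted to reach $\mu$
exactly. The space $\YC$ plays no role in either estimate.
\end{example*}

The same reasoning works on every Polish space. In a few lines, it gives
(Proposition~\ref{prop:coupling})
\begin{equation}\label{eq:intro}
  \EE\big|\Tn - T_c(\mu,\nu)\big|
  \le 2\,\EE\sup_{f\in\FC}\Big|\int f \dif(\hat\mu_n-\mu)\Big|
  + \frac{1}{2\sqrt n}.
\end{equation}
This is the LCA principle in a form that requires no entropy condition, since
$\nu$ is absent from the right-hand side. The rates follow by bounding the one
remaining supremum, which we do directly from Hoeffding's lemma
(Theorem~\ref{thm:main}). That last step is a bare form of the classical
chaining argument of Kolmogorov and \citet{dudley67}, and we claim no novelty
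for it.

Sampling from an optimal plan is also a known device.
\citet[Lemma~4.1]{boissard} uses it to compare a measure with a finitely
supported approximation in the $1$-Wasserstein distance. Closest to our use,
\citet{papp} note that a difference of expected quadratic costs is unaffected by
the dependence between two of the samples, and then couple these optimally.
\citet{kato} sample from an optimal plan to treat Euclidean power costs without
empirical processes, and \citet{xu} pulls one sample back along a smooth optimal
map. \citet[Remark~2.4]{hsm} themselves observe, for additive costs on product
spaces, that suitably dependent samples lead to the parametric rate. Our
contribution is inequality~\eqref{eq:intro}, which we have not seen elsewhere,
and the resulting proof of the general theorem.

Section~\ref{sec:lca} contains the complete proof. Section~\ref{sec:applications}
derives the semi-discrete and Lipschitz cases straight from \eqref{eq:intro},
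and Section~\ref{sec:discussion} compares the two approaches.

\section{Lower Complexity Adaptation (LCA)}\label{sec:lca}

From here on, $\XC$ and $\YC$ are Polish spaces and
$c\colon\XC\times\YC\to[0,1]$ is continuous.

\subsection{Duality and Potentials}

For $f\colon\XC\to\RR$ and $g\colon\YC\to\RR$, write
$f^c(y):=\inf_x \big(c(x,y)-f(x)\big)$ and
$g^c(x):=\inf_y \big(c(x,y)-g(y)\big)$. The class of potentials considered by
\citet{hsm} is
\[
  \FC := \big\{ f\colon\XC\to[-1,1] \;\big|\;
  f=g^c \text{ for some } g\colon\YC\to\RR,
  \text{ and } \|f^c\|_\infty\le 1 \big\}.
\]
For $f\in\FC$, both $f$ and $f^c$ are infima of continuous functions and hence
Borel. We use Kantorovich's theorem in its textbook form
\citep[Theorems~4.1 and~5.10(i)]{villani}.

\begin{theorem*}[Kantorovich]
For all $\mu\in\PC(\XC)$ and $\nu\in\PC(\YC)$, the infimum in \eqref{eq:primal}
is attained. It equals the supremum of $\int\varphi\dif\mu+\int\psi\dif\nu$ over
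all bounded continuous $\varphi$ and $\psi$ with $\varphi(x)+\psi(y)\le c(x,y)$
on $\XC\times\YC$.
\end{theorem*}

In particular, $T_c$ is weakly lower semi-continuous, so the estimators
\eqref{eq:estimators} are measurable. Given a pair $(\varphi,\psi)$ as above,
shift it by opposite constants so that $\sup\psi=0$, and put $f:=\psi^c$. Then
$0\le f\le1$, whence $f\in\FC$, and we have $f\ge\varphi$ and $f^c\ge\psi$.
Since $f(x)+f^c(y)\le c(x,y)$ for every $f\in\FC$, it follows for all $\mu$ and
$\nu$ that
\begin{equation}\label{eq:dual}
  T_c(\mu,\nu)=\sup_{f\in\FC}\Big(\int f\dif\mu+\int f^c\dif\nu\Big).
\end{equation}

\subsection{LCA: Coupling Perspective}

We state inequality \eqref{eq:intro} for an arbitrary measurable majorant of the
supremum, as this is the form in which it will be applied.

\begin{proposition}[Reduction to one measure]\label{prop:coupling}
Let $\mu\in\PC(\XC)$, and let $D_n$ be a Borel function of $(X_1,\dots,X_n)$
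such that $|\int f\dif(\hat\mu_n-\mu)|\le D_n$ for all $f\in\FC$ and all sample
values. Then, for every $\nu\in\PC(\YC)$, each estimator in
\eqref{eq:estimators} satisfies
\[
  \EE\big|\Tn-T_c(\mu,\nu)\big| \le 2\,\EE D_n+\frac{1}{2\sqrt n}.
\]
\end{proposition}

\begin{proof}
Changing the first measure in \eqref{eq:dual} affects only the first integral.
Hence,
\begin{equation}\label{eq:stability}
  \big|T_c(\hat\mu_n,\beta)-T_c(\mu,\beta)\big|\le D_n
  \qquad\text{simultaneously for all }\beta\in\PC(\YC).
\end{equation}
By the choices $\beta=\nu$ and $\beta=\hat\nu_n$, all three cases follow once we
show that
\begin{equation}\label{eq:onesample}
  \EE\big|T_c(\mu,\hat\nu_n)-T_c(\mu,\nu)\big|\le \EE D_n+\frac{1}{2\sqrt n}.
\end{equation}
The left-hand side involves only the $Y_i$, and the right-hand side only the
$X_i$. We may therefore assume that the pairs $(X_i,Y_i)$ are drawn i.i.d.\ from
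an optimal plan for $(\mu,\nu)$. Matching $X_i$ with $Y_i$ gives
$T_c(\hat\mu_n,\hat\nu_n)\le S_n:=\frac1n\sum_{i=1}^n c(X_i,Y_i)$, while
\eqref{eq:dual} gives
\[
  \EE\,T_c(\hat\mu_n,\hat\nu_n)
  \ge \sup_{f\in\FC}\EE\Big[\int f\dif\hat\mu_n+\int f^c\dif\hat\nu_n\Big]
  = T_c(\mu,\nu)=\EE S_n.
\]
Thus $T_c(\hat\mu_n,\hat\nu_n)=S_n$ almost surely, and \eqref{eq:stability}
yields $|T_c(\mu,\hat\nu_n)-S_n|\le D_n$. As $S_n$ has mean $T_c(\mu,\nu)$ and
variance at most $1/(4n)$, this proves \eqref{eq:onesample}.
\end{proof}

\subsection{LCA: Convergence Rates}

Let $\NC(\varepsilon,\FC,\|\cdot\|_\infty)$ be the least number of closed
uniform balls of radius $\varepsilon$, with arbitrary centers, that cover $\FC$.
The following is Theorem~2.2 of \citet{hsm}. We write $\log(n+1)$ for their
$\log(n)$ only to include $n=1$.

\begin{theorem}[General LCA]\label{thm:main}
Suppose that, for some $k>0$, $K>0$, and $\varepsilon_0\in(0,1]$,
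\begin{equation}\label{eq:entropy}
  \log\NC(\varepsilon,\FC,\|\cdot\|_\infty)\le K\varepsilon^{-k}
  \qquad\text{for all }0<\varepsilon\le\varepsilon_0.
\end{equation}
Then there is a constant $C=C(k,K,\varepsilon_0)$ such that, for all
$\mu\in\PC(\XC)$, $\nu\in\PC(\YC)$, and $n\ge1$, and under any dependence
between the two samples, each estimator in \eqref{eq:estimators} satisfies
\[
  \EE\big|\Tn-T_c(\mu,\nu)\big|\le C
  \begin{cases}
    n^{-1/2} & \text{if } k<2,\\
    n^{-1/2}\log(n+1) & \text{if } k=2,\\
    n^{-1/k} & \text{if } k>2.
  \end{cases}
\]
\end{theorem}

The only further input is Hoeffding's lemma \citep{hoeffding}: a random variable
$U$ with values in $[-b,b]$ satisfies $\EE e^{t(U-\EE U)}\le e^{t^2b^2/2}$ for
all $t\in\RR$. We recall its usual consequence for
$Z(h):=\int h\dif(\hat\mu_n-\mu)$. If $\HC$ is a finite, non-empty class of
Borel functions with $\|h\|_\infty\le b$, then Jensen's inequality and
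independence give, for $t>0$,
\[
  \exp\Big(t\,\EE\max_{h\in\HC}|Z(h)|\Big)
  \le \sum_{h\in\HC}\EE\big[e^{tZ(h)}+e^{-tZ(h)}\big]
  \le 2|\HC|\,e^{t^2b^2/(2n)}.
\]
Taking logarithms and optimizing over $t$, we obtain
\begin{equation}\label{eq:finite}
  \EE\max_{h\in\HC}|Z(h)|\le b\sqrt{2\log(2|\HC|)/n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L:=1+K\varepsilon_0^{-k}$. For each integer $j\ge0$, apply
\eqref{eq:entropy} with $\varepsilon=\varepsilon_0 2^{-j/k}$ and pick one
element of $\FC$ from each ball of a minimal cover. This gives a set
$\GC_j\subset\FC$ with $\log(2|\GC_j|)\le L2^j$ such that every $f\in\FC$ lies
within uniform distance $2\cdot2^{-j/k}$ of $\GC_j$. Since
$|Z(h)|\le2\|h\|_\infty$, the supremum $D_n:=\sup_{f\in\FC}|Z(f)|$ may be
restricted to the countable set $\bigcup_j\GC_j$ and is thus Borel.

Let $M_j:=\EE\max_{g\in\GC_j}|Z(g)|$, so that $M_0\le\sqrt{2L/n}$ by
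\eqref{eq:finite}. Subtract from each $g\in\GC_{j+1}$ a nearest element of
$\GC_j$. This leaves at most $|\GC_{j+1}|$ differences, each bounded by
$2\cdot2^{-j/k}$, and \eqref{eq:finite} shows that
\begin{equation}\label{eq:recursion}
  M_{j+1}\le M_j+4\sqrt{L/n}\;2^{j(1/2-1/k)}.
\end{equation}
We stop at $J:=\lceil\log_2 n\rceil$, where $2^{-J/k}\le n^{-1/k}$, and find
\[
  \EE D_n\le M_J+4n^{-1/k}
  \le \sqrt{L/n}\,\Big(\sqrt2+4\sum_{j=0}^{J-1}2^{j(1/2-1/k)}\Big)+4n^{-1/k}.
\]
Up to a factor depending only on $k$, the geometric sum is at most $1$ if $k<2$,
at most $\log(n+1)$ if $k=2$, and at most $n^{1/2-1/k}$ if $k>2$. Since
$n^{-1/k}\le n^{-1/2}$ for $k\le2$, Proposition~\ref{prop:coupling} completes
the proof.
\end{proof}

\section{Applications and Examples}\label{sec:applications}

Every rate that \citet{hsm} deduce from the general theorem, including those for
semi-concave and H\"older costs, follows from Theorem~\ref{thm:main} and their
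entropy estimates as before. In two of their settings, however,
Proposition~\ref{prop:coupling} makes both of these unnecessary and gives more.

\subsection{Semi-Discrete Optimal Transport}

The next bound contains their Theorem~3.2 and allows infinitely many atoms.

\begin{theorem}[Semi-discrete LCA]
If $\XC$ is finite or countable, then, for all $\mu\in\PC(\XC)$ and
$\nu\in\PC(\YC)$,
\[
  \EE\big|\Tn-T_c(\mu,\nu)\big|
  \le\frac{1}{\sqrt n}\Big(\frac12+2\sum_{x\in\XC}\sqrt{\mu(\{x\})}\Big).
\]
If $\XC$ has $I$ elements, the sum is at most $\sqrt I$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:coupling} with
$D_n=\sum_x|\hat\mu_n(\{x\})-\mu(\{x\})|$, and note that $\hat\mu_n(\{x\})$ has
variance at most $\mu(\{x\})/n$. The last claim is the Cauchy--Schwarz
inequality.
\end{proof}

\subsection{Optimal Transport under Lipschitz Costs}

Let $d$ be a bounded metric that induces the topology of $\XC$, and let
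$W_1:=T_d$ be the associated $1$-Wasserstein distance on $\PC(\XC)$.

\begin{theorem}[Lipschitz LCA]\label{thm:lipschitz}
If $c(\cdot,y)$ is $1$-Lipschitz with respect to $d$ for every $y\in\YC$, then,
for all $\mu\in\PC(\XC)$ and $\nu\in\PC(\YC)$,
\[
  \EE\big|\Tn-T_c(\mu,\nu)\big|
  \le 2\,\EE\,W_1(\hat\mu_n,\mu)+\frac{1}{2\sqrt n}.
\]
\end{theorem}

\begin{proof}
Each $f\in\FC$ is a real-valued infimum of $1$-Lipschitz functions, so
$|f(x)-f(x')|\le d(x,x')$. Integrating against couplings of $\hat\mu_n$ and
$\mu$ shows that Proposition~\ref{prop:coupling} applies with
$D_n=W_1(\hat\mu_n,\mu)$.
\end{proof}

Any known bound on $\EE\,W_1(\hat\mu_n,\mu)$ thus yields an LCA statement. For
instance, if $(\XC,d)$ can be covered by $O(\varepsilon^{-k})$ balls of radius
$\varepsilon$ for some $k>2$, then $\EE\,W_1(\hat\mu_n,\mu)=O(n^{-1/k})$
\citep{dudley69,boissardlegouic}. The same rate follows for $\Tn$, without the
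loss in the exponent that arises for disconnected spaces in
\citet[Remark~3.4]{hsm}. Likewise, if $\XC$ is compact, then
$\EE\,W_1(\hat\mu_n,\mu)=O(n^{-1/s})$ for every $s$ above the upper Wasserstein
dimension $d_1^*(\mu)\ge2$ \citep[Theorem~1]{weedbach}. Hence $\Tn$ converges at
this rate for every $\nu$. For Lipschitz costs, this answers the question of
\citet[Section~5]{hsm} whether LCA extends to the Wasserstein dimension.

\section{Discussion}\label{sec:discussion}

The proof above separates the reason for adaptation from the computation of
rates. Adaptation holds because an optimal plan converts a sample from $\nu$
into a sample from $\mu$ to which it is already optimally matched. As a result,
no empirical process on $\YC$ appears, and covering numbers of $c$-transforms
are never needed. The computation of rates takes place on $\XC$ alone. It uses
no symmetrization, Rademacher complexity, or entropy integral theorem, and one
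stopping index serves all three regimes. The summation over scales has not been
eliminated. It survives as the recursion \eqref{eq:recursion}, which is proved
here rather than quoted.

The separation also shows that the uniform norm is not essential to LCA. The
original argument needs it because that is the norm in which the $c$-transform
is a contraction. Proposition~\ref{prop:coupling} accepts any bound on the
empirical process of $\mu$ over $\FC$, including bounds that depend on how $\mu$
distributes its mass, as both results of Section~\ref{sec:applications}
illustrate.

\end{document}
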